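\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newtheorem{thm}{\bf Theorem}
\newtheorem{lem}{\bf Lemma}
\newtheorem{cor}{\bf Corollary}
\newtheorem{exam}{\bf Example}
\newenvironment{prf}{{\noindent\bf Proof.}\rm}{\hfill{$\Box$}\medskip}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}

\begin{document}

\title{The approximation threshold of the balanced $p$-maxian problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the balanced $p$-maxian problem, $p$ facilities are located and clients are allocated to them so that the total weighted distance is large and the maximum load of a facility is small. We determine how well this problem can be approximated when $p$ is part of the input. On general networks the best ratio achievable in randomized polynomial time is, unless $NP=RP$, the root $\tau=0.7680\ldots$ of $e^{-\tau}=2(1-\tau)$. The algorithm respects the load bound exactly for equal client loads, and within a factor $1+\varepsilon$ for arbitrary loads. We also find the exact trade-off between the ratio and the permitted overload. On planar, minor-free and doubling networks the ratio $1-\varepsilon$ is achievable. On a tree with equal loads or divisible demands, the problem is solved exactly in polynomial time for all $p$.
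\end{abstract}

\section{Introduction}

A plan for undesirable facilities should keep each facility far from the clients it serves, and should not put most of the work on a few facilities. Fathali and Zaferanieh \cite{FZ18} combined these aims in the balanced $p$-maxian problem. They formulated it for any $p$ and any network, and gave a linear time algorithm for two facilities on a tree that is cut into two subtrees. We study the general problem, in which $p$ is part of the input and the clients may be partitioned arbitrarily.

Without the balancing objective each client uses its farthest facility. Burkard et al.\ \cite{BFK07} proved that on a tree the two ends of a diameter are then optimal for every $p\ge2$, and Kang and Cheng \cite{KC10} treated block graphs. A load bound removes this reduction to two facilities, since all $p$ of them may be needed. The maximum load alone was studied as an equity objective by Berman et al.\ \cite{BDTW09}.

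The closest approximation results that we know concern arbitrary non-negative profits. For equal loads, the value of the best partial allocation is a monotone submodular function of the set of facilities, so the greedy method of Nemhauser et al.\ \cite{NWF78} has ratio $1-1/e\approx0.632$. Arkin et al.\ \cite{AHRS04} approximated related transportation and capacitated star packing problems. Fleischer et al.\ \cite{FGMS11} obtained the ratio $1-1/e-\varepsilon$ for generalized assignment from a configuration linear program, and Feige and Vondr\'ak \cite{FV10} introduced fair contention resolution for rounding such programs.

Our main result is the exact threshold for network distances. Suppose that the load bound may be exceeded by a factor $\beta\ge1$. Up to the additive terms in the load specified in Section 2, the best possible ratio is $\tau(\beta)=1-q$, where $q$ is the smaller root of $2q=e^{q/\beta-1}$. Some values are given in Table \ref{tab}. The limit $1-\frac1{2e}$ is the threshold of the classical $p$-maxian problem, so balancing makes the problem strictly harder to approximate.

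\begin{table}[h]
\centering
\begin{tabular}{c|cccccc}
$\beta$&1&1.5&2&3&10&$\infty$\\ \hline
$\tau(\beta)$&0.7680&0.7882&0.7963&0.8036&0.8126&0.8161
\end{tabular}
\caption{The threshold as a function of the permitted overload.}\label{tab}
\end{table}

The main idea is to regard each cluster of a fractional solution as having two ends, its facility and its farthest client. We open the first end at rate $\rho$ and the second at rate $1-\rho$. A fraction $1-e^{-\rho}$ of the demand is served as in the fractional solution. For the right $\rho$, the rest can be divided equally between the two ends of other clusters that are at least as long. By the triangle inequality it then keeps half of its distance.

Several tools are borrowed. Besides those of \cite{FGMS11,FV10}, we round loads in the manner of Hochbaum and Shmoys \cite{HS87} and allocations by the method of Shmoys and Tardos \cite{ST93}. The hardness proof starts from the covering instances of Feige \cite{F98}, and is modelled on the reduction of Guha and Khuller \cite{GK99} for facility location. For minor-free networks we use the farthest point coresets of Bourneuf and Pilipczuk \cite{BP25}, which Kluk et al.\ \cite{KL26} recently made smaller in the planar case.

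Section 2 defines the problem. Section 3 proves the threshold (Theorems \ref{alg} and \ref{hard}). Section 4 gives an approximation scheme for minor-free and doubling networks (Theorem \ref{ptas}). Section 5 shows that on a tree with equal loads or divisible demands, a list of at most $pn$ facility sets, depending only on the tree and $p$, always contains an optimal one (Theorem \ref{tree}).

\section{Problem definition}

Let $G=(V,E)$ be a connected graph with $n$ vertices and non-negative edge lengths, and let $d$ be its shortest path distance. A vertex $v$ has a weight $w_v\ge0$, a service time $t_v\ge0$ and a \emph{load} $z_v=w_vt_v$. All data are rational, and $z_{\max}=\max_vz_v$. A \emph{solution} is a set $X$ of $p\le n$ distinct vertices with an allocation $\sigma:V\to X$. Following the notation of \cite{FZ18}, the objectives are
\[
\max f_2=\sum_{v\in V}w_vd(v,\sigma(v)),\qquad
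\min f_3=\max_{x\in X}\sum_{v:\,\sigma(v)=x}z_v .
\]
Every map $\sigma$ is allowed. In particular, unlike in the tree algorithms of \cite{FZ18}, the parts $\sigma^{-1}(x)$ need not be connected. On a star, for instance, connected parts cannot be balanced.

A number $B$ is \emph{feasible} if some solution has $f_3\le B$, and then $\OPT(B)$ is the largest $f_2$ of such a solution. The function $\OPT$ describes the Pareto frontier. Our algorithms receive a feasible $B$. For constants $\beta\ge1$ and $\varepsilon>0$, with $\beta$ rational, we call a solution \emph{$(\beta,\varepsilon)$-balanced} if
\begin{align*}
f_3&\le(\beta+\varepsilon)B+z_{\max}&&\text{in all cases,}\\
f_3&\le(\beta+\varepsilon)B&&\text{if $\beta$ is an integer,}\\
f_3&\le B&&\text{if $\beta=1$ and all loads are equal.}
\end{align*}
For unequal loads, finding any solution with $f_3\le B$ contains the 3-partition problem. So some excess is unavoidable, even on a path.

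The function $2q-e^{q/\beta-1}$ is increasing on $[0,1]$, negative at $\frac1{2e}$ and positive at $\frac14$. Let $q\in(\frac1{2e},\frac14)$ be its zero, and put $\tau(\beta)=1-q$ and $\rho=1-q/\beta$. Then
\begin{equation}\label{par}
e^{-\rho}=2q,\qquad \beta(1-\rho)=q .
\end{equation}

We need two known rounding results.

\begin{lem}[Shmoys and Tardos \cite{ST93}]\label{ST}
Let items with non-negative sizes be fractionally allocated to facilities, with an arbitrary profit for each item and facility. In polynomial time one can find an integral allocation of at least the same profit, in which the total size at each facility grows by at most the largest size of an item.
\end{lem}

\begin{lem}[Feige and Vondr\'ak \cite{FV10}]\label{FV}
Let players request one item independently with probabilities $p_i$, not all zero. The item can be divided among the requesting players, by a rule depending only on the set of these players, so that the expected share of each player, given that it requests, is $(1-\prod_i(1-p_i))/\sum_ip_i$.
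\end{lem}

\section{Balanced $p$-maxian problem on a general network}

We scale the loads so that $B=1$ (if $B=0$, all loads vanish and we may also take $B=1$) and write $\OPT=\OPT(1)$. We use small constants $\delta,\eta\le\frac14$ with $1/\delta$ an integer, and an integer constant $m$ that is large in terms of $\beta,\delta,\eta$.

\subsection{A linear relaxation}\label{relax}

\paragraph{Types.} Call $v$ \emph{large} if $z_v>\delta$ and \emph{small} otherwise. Its \emph{size} $s_v$ is $z_v$ rounded down to a multiple of $\delta^2$ if $v$ is large, and of $\delta/n$ if $v$ is small. Then
\begin{equation}\label{size}
\sum_vz_v\pi_v\le(1+\delta)\sum_vs_v\pi_v+\delta\qquad\text{for all }\pi\in[0,1]^V .
\end{equation}
The small vertices form one \emph{class}, and the large vertices of each size form a class. A \emph{type} is a vector $\theta=(\theta_K)$ indexed by the classes, with $\sum_K\theta_K\le1+\delta$. Its entry for the small class is a positive multiple of $\delta$, and its entry for a large class is a non-negative multiple of the size in that class. A set $S$ \emph{fits} $\theta$ if $\sum_{v\in S\cap K}s_v\le\theta_K$ for all $K$.

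If $\beta=1$ and all loads equal $z>0$, we instead put $s_v=1/\lfloor1/z\rfloor$ and use a single class, regarded as large, with the single type $\theta=(1)$.

In both cases every set of load at most $1$ fits a type, and positive entries of types lie in $[\delta,2]$. The numbers $N_c$ of classes and $N_t$ of types are bounded in terms of $\delta$. Put $\Lambda=1+m(N_c+2N_t)$.

\paragraph{Guesses.} Fix an optimal solution and give each facility a type that its part fits. Let $o_1\ge o_2\ge\cdots$ be the contributions of the facilities to $f_2$, with $o_j=0$ for $j>p$. Choose a constant $k_0$ with $\sum_{k\le k_0}1/k>\Lambda/\eta$. Since $\sum_jo_j=\OPT$, some $k\le k_0$ has $o_k\le\eta\,\OPT/(\Lambda k)$. We guess
\begin{itemize}
\item $k$, the set $H$ of the first $\min\{k,p\}$ facilities, and their types $\theta^h$;
\item the number $n_\theta$ of the other facilities of each type, so that $|H|+\sum_\theta n_\theta=p$;
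\item a number $M$ with $\eta\,\OPT\le\Lambda kM\le2\eta\,\OPT$.
\end{itemize}
There are polynomially many guesses, because $\OPT$ is within a factor $n$ of one of the numbers $w_vd(v,x)$. (If $\OPT=0$, only the loads matter and we use $M=1$.) We try all guesses, skip those for which the program below is infeasible, and return the best solution found. The bounds on $f_3$ will hold for every guess. In bounding $f_2$ we assume the guess is correct.

\paragraph{The program.} Let $c(v,x)$ be $w_vd(v,x)$ rounded down to a multiple of $M/n$. A \emph{configuration} $C$ consists of a vertex $x_C\notin H$, a type, and a set $S_C$ that fits this type and has profit $c(C)=\sum_{v\in S_C}c(v,x_C)\le M$. With variables $u_C,g_{vh}\ge0$, consider
\begin{align*}
\max\ &\sum_Cc(C)u_C+\sum_{h\in H}\sum_vc(v,h)g_{vh}\\
\text{s.t. }&\sum_{C:\,v\in S_C}u_C+\sum_{h\in H}g_{vh}=1&&(v\in V),\\
&\sum_{C:\,x_C=x}u_C\le1&&(x\notin H),\\
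&\sum_{C\text{ of type }\theta}u_C=n_\theta&&(\text{all }\theta),\\
&\sum_{v\in K}s_vg_{vh}\le\theta^h_K&&(h\in H,\ \text{all }K).
\end{align*}
The configurations with a given vertex and type are the source--sink paths of an acyclic graph of polynomial size. Its states record the number of vertices scanned, the size collected in each class, and the profit collected. Writing the program in terms of flows on these graphs and decomposing the flows, we obtain in polynomial time an optimal $(u,g)$ with polynomial support.

Let $L$ be the optimal value. We call $u_C$ the \emph{mass} of $C$. The fixed optimal solution is feasible for the program, so
\begin{equation}\label{L}
L\ge\OPT-M\ge(1-2\eta)\OPT,\qquad \Lambda kM\le4\eta L .
\end{equation}
In particular, configurations of total mass at most $\Lambda k$ contribute at most $4\eta L$.

A \emph{layout} consists of $H$, with the guessed types, and of further distinct vertices with types, at most $(1+\eta)n_\theta$ of each type $\theta$. A \emph{partial allocation} sends a fraction $\pi_{vx}\ge0$ of each $v$ to each vertex $x$ of the layout. It must satisfy $\sum_x\pi_{vx}\le1$, and $\sum_{v\in K}s_v\pi_{vx}\le\beta\theta_K$ for all $K$ if $x$ has type $\theta$. Its value is $\sum w_vd(v,x)\pi_{vx}$. The \emph{value of the layout} is the largest value of a partial allocation.

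\begin{lem}\label{complete}
If $\delta$ is small enough in terms of $\beta$ and $\varepsilon$, a layout of value $\Phi$ can be turned in polynomial time into a $(\beta,\varepsilon)$-balanced solution with $f_2\ge\Phi/(1+\eta)$.
\end{lem}

\begin{prf}
Find the best partial allocation by linear programming. If more than $n_\theta$ vertices outside $H$ have type $\theta$, keep the $n_\theta$ that contribute most. At least $\Phi/(1+\eta)$ remains. If there are fewer, add unused vertices. We now have exactly $p$ facilities. The constraints of the program give
\[
\sum_{v\in K}s_v\le\sum_\theta n_\theta\theta_K+\sum_{h\in H}\theta^h_K
\]
for each class. So all unallocated fractions can be placed in the unused capacity, and this does not decrease the value.

By (\ref{size}) each fractional load is at most $\beta(1+\delta)^2+\delta$, and Lemma \ref{ST} gives the first load bound. If $\beta$ is an integer, we round each class separately. A large class gives a transportation problem with integer capacities, which is rounded with no excess. This settles the case of equal loads. For the small class, Lemma \ref{ST} adds at most $\delta$ to the total size at a facility. By (\ref{size}) the loads are then at most $\beta+O(\beta\delta)$.
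\end{prf}

\subsection{The two-end rounding method}

Delete the configurations with $u_C=0$ or $S_C=\emptyset$. For the others, let $y_C$ be a vertex of $S_C$ farthest from $x_C$. We call $x_C$ the \emph{head}, $y_C$ the \emph{tail} and $d(x_C,y_C)$ the \emph{length} of $C$. The method has four steps.

\begin{enumerate}
\item Delete $C$ if $y_C\in H$, or if $\sum_{v\in S_C\cap K}s_vg_{vh}>\theta^h_K/m$ for some $h$ and $K$.
\item Sort the configurations of each type by non-increasing length and cut the list into \emph{blocks} of mass exactly $m$, splitting configurations into copies where needed. Delete the incomplete last block.
\item Each vertex $a\notin H$ independently takes at most one role. For each $C$ with $x_C=a$ it \emph{opens as the head of $C$} with probability $\rho u_C$. For each $C$ with $y_C=a$ it \emph{opens as the tail of $C$} with probability $(1-\rho)u_C$. In either case it receives the type of $C$.
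\item A type $\theta$ \emph{overflows} if more than $(1+\eta)n_\theta$ vertices receive it. The layout consists of $H$ and the opened vertices whose types do not overflow.
\end{enumerate}

A vertex is the head of mass at most $1$, and it belongs to sets $S_C$ of mass at most $1$. Hence its probabilities in Step 3 sum to at most $1$. Since $\rho$ can be computed to any precision, the choices can be sampled in expected polynomial time.

The first rule of Step 1 deletes mass at most $k$. The second deletes mass at most $m$ for each pair $h,K$, because $\sum_Cu_C\sum_{v\in S_C\cap K}s_vg_{vh}\le\theta^h_K$. Thus the configurations deleted in Steps 1 and 2, together with the first block of each type, have mass at most $k+kmN_c+2mN_t\le\Lambda k$. They contribute at most $4\eta L$. From now on $C$ ranges over the configurations in blocks.

A type that has a block has $n_\theta\ge m$. The number of vertices receiving it has mean and variance at most $n_\theta$. By Chebyshev's inequality, for large $m$,
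\begin{equation}\label{over}
\Pr[\theta\text{ overflows}]\le\frac{n_\theta}{(\eta n_\theta-1)^2}\le\eta ,
\end{equation}
and this holds also conditionally on the choice of any one vertex.

To bound the value of the layout we construct a partial allocation. The following quantities depend on the outcome of Step 3 and are used only in the analysis.

\paragraph{Shares.} Let $U_v=\sum_{C:\,v\in S_C}u_C$. A vertex requests $v$ if it opens as the head of some $C$ with $v\in S_C$. The requests for $v$ are independent and have total probability $\rho U_v\le\rho$. The conditional share in Lemma \ref{FV} is therefore at least $(1-e^{-\rho})/\rho=(1-2q)/\rho$. Scaling the shares down by a constant depending on $v$, we get variables $\alpha_{vC}\ge0$ for $v\in S_C$ with
\[
\sum_C\alpha_{vC}\le1,\qquad \Ex\,\alpha_{vC}=(1-2q)u_C .
\]
Here $\alpha_{vC}=0$ unless the head of $C$ opens, that is, unless $x_C$ takes this role. The shares of $v$ depend only on which heads of configurations containing $v$ open. The normalized remainder of $v$ is
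\[
r_v=\frac{1-\sum_C\alpha_{vC}}{1-(1-2q)U_v}.
\]
We have $\Ex\,r_v=1$, and $0\le r_v\le3$ because $2q>\frac13$.

\paragraph{Demands.} For $h\in H$ with $\theta^h_K>0$, and for a block $A$ of a type with $\theta_K>0$, put
\[
D_{h,K}=\frac1{\theta^h_K}\sum_{v\in K}s_vg_{vh}r_v,\qquad
D_{A,K}=\frac1{m\theta_K}\sum_{C\in A}u_C\sum_{v\in S_C\cap K}s_vr_v .
\]
Both have mean at most $1$.

\paragraph{Spare capacities.} For such $A$ and $K$, and for $C\in A$, put
\begin{align*}
e_{C,K}&=\kappa_{C,K}\Big(\beta\theta_K\mathbf 1[\text{the head of $C$ opens}]-\sum_{v\in S_C\cap K}s_v\alpha_{vC}\Big),\\
e'_{C,K}&=\beta\theta_K\mathbf 1[\text{the tail of $C$ opens}].
\end{align*}
The expression in parentheses is non-negative. By (\ref{par}) its mean is at least
\[
(\beta\rho-1+2q)\theta_Ku_C=(\beta-1+q)\theta_Ku_C\ge q\theta_Ku_C .
\]
So we can choose the constant $\kappa_{C,K}\in(0,1]$ such that, again by (\ref{par}),
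\begin{equation}\label{equal}
\Ex\,e_{C,K}=\Ex\,e'_{C,K}=q\theta_Ku_C .
\end{equation}
For a fixed function $\varphi:V\to[0,1]$ let
\[
R_{A,K}(\varphi)=\frac1{2qm\theta_K}\sum_{C\in A}\big(\varphi(x_C)e_{C,K}+\varphi(y_C)e'_{C,K}\big).
\]
By (\ref{equal}), $R_{A,K}(1)$ has mean $1$.

\begin{lem}\label{conc}
If $m$ is large enough, each of $D_{h,K}$, $D_{A,K}$ and $R_{A,K}(\varphi)$ differs from its mean by more than $\eta$ with probability at most $\eta$.
\end{lem}

\begin{prf}
For a function $F$ of the independent choices, let $F_a$ be its value when the choice of $a$ is replaced by taking no role. The Efron--Stein inequality \cite[Theorem 3.1]{BLM13} gives $\Var F\le\sum_a\Ex(F-F_a)^2$.

Each demand has the form $F=\sum_vb_vr_v$ with $b_v\ge0$ and $\sum_vb_v\le1$. Moreover $b(S_C):=\sum_{v\in S_C}b_v\le2/(\delta m)$ for every $C$. For $D_{h,K}$ this follows from Step 1. For $D_{A,K}$ it follows from $b_v\le s_v/(m\theta_K)$. Now $F=F_a$ unless $a$ opens as the head of some $C$, and then $|F-F_a|\le3b(S_C)$. Hence
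\[
\Var F\le\sum_C9u_Cb(S_C)^2\le\frac{18}{\delta m}\sum_vb_vU_v\le\frac{18}{\delta m}.
\]

Next let $F=2qm\theta_KR_{A,K}(\varphi)$. Let $N_v$ count the configurations containing $v$ whose heads open, and let $N^A_v$ count those among them that lie in $A$. Erasing the role of $a$ changes the indicator terms of $F$ by at most $\beta\theta_K$, and only if the role belongs to $A$. The terms containing the shares of a vertex $v\in K$ always add up to a number in $[-s_v,0]$. They change only if $a$ requests $v$ and $N^A_v\ge1$. Thus $|F-F_a|\le2\beta+2$ and
\[
\sum_a\Ex|F-F_a|\le\beta\theta_Km+\sum_{v\in K}s_v\Ex[N_vN^A_v].
\]
Given the choice of any one vertex, $N_v$ has mean at most $2$. So $\Ex[N_vN^A_v]\le2\sum_{C\in A:\,v\in S_C}u_C$, and the right side above is at most $(\beta+2)\theta_Km$. Therefore
\[
\Var R_{A,K}(\varphi)\le\frac{(2\beta+2)(\beta+2)\theta_Km}{(2qm\theta_K)^2}\le\frac{108\beta^2}{\delta m}.
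\]
Chebyshev's inequality completes the proof.
\end{prf}

\begin{lem}\label{value}
The expected value of the layout is at least $(1-q-O(\eta))L$.
\end{lem}

\begin{prf}
The partial allocation has three parts.
\begin{itemize}
\item[(a)] If the type of $C$ does not overflow, send the fraction $\alpha_{vC}$ of each $v\in S_C$ to $x_C$.
\item[(b)] If $\theta^h_K>0$ and $D_{h,K}\le1+\eta$, send the fraction $r_vg_{vh}/(1+\eta)$ of each $v\in K$ to $h$.
\item[(c)] Let $A'$ be the block following $A$ in the list of type $\theta$, and let $\theta_K>0$. Suppose that $\theta$ does not overflow, $D_{A',K}\le1+\eta$ and $R_{A,K}(1)\le1+\eta$. Then for all $C'\in A'$, $v\in S_{C'}\cap K$ and $C\in A$, send the fractions
\[
\frac{u_{C'}r_v\,e_{C,K}}{(1+\eta)m\theta_K}\quad\text{and}\quad\frac{u_{C'}r_v\,e'_{C,K}}{(1+\eta)m\theta_K}
\]
of $v$ to $x_C$ and $y_C$, respectively.
\end{itemize}
Zero entries of types cause no omission. They belong to large classes, so they force $g_{vh}=0$ on $K$ in (b) and $S_{C'}\cap K=\emptyset$ in (c).

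We first check feasibility. For a given pair $v,C'$, the fractions in (c) add up to $2qu_{C'}r_vR_{A,K}(1)/(1+\eta)\le2qu_{C'}r_v$. Since $\sum_hg_{vh}\le1-U_v$, the total allocated fraction of $v$ is at most
\[
\sum_C\alpha_{vC}+r_v(1-U_v+2qU_v)=1 .
\]
In class $K$, the facility $h$ receives size at most $\theta^h_K$. In (c), the head of $C$ receives size $e_{C,K}D_{A',K}/(1+\eta)\le e_{C,K}$, which together with (a) is at most $\beta\theta_K$. Likewise the tail receives at most $e'_{C,K}$. Each vertex has at most one role, so all capacities are respected.

We now bound the value. By (\ref{over}), the expected fraction sent in (a) is at least $(1-2q-\eta)u_C$. By Lemma \ref{conc} and $r_v\le3$, the expected fraction sent in (b) is at least $g_{vh}(1-3\eta)/(1+\eta)$.

For (c), fix $C'\in A'$ and $v\in S_{C'}\cap K$ with $\ell=d(v,x_{C'})>0$. Put $\varphi(a)=\min\{1,d(v,a)/\ell\}$. Every $C\in A$ is at least as long as $C'$, so
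\[
d(v,x_C)+d(v,y_C)\ge d(x_C,y_C)\ge d(x_{C'},y_{C'})\ge\ell .
\]
Hence $\varphi(x_C)+\varphi(y_C)\ge1$, and (\ref{equal}) gives $\Ex R_{A,K}(\varphi)\ge\frac12$. With probability at least $1-4\eta$, the three conditions in (c) hold and $R_{A,K}(\varphi)\ge\frac12-\eta$. In that event the fractions of the pair $v,C'$ have value at least
\[
w_v\ell\,\frac{2qu_{C'}r_v}{1+\eta}R_{A,K}(\varphi)\ge qu_{C'}c(v,x_{C'})\,r_v\,\frac{1-2\eta}{1+\eta}.
\]
The event contributes at least $1-12\eta$ to $\Ex\,r_v$. So the expected value of these fractions is at least $(q-O(\eta))u_{C'}c(v,x_{C'})$.

Adding (a) and (c), every configuration outside the first blocks yields at least $1-q-O(\eta)$ times its contribution to $L$. By (b), so does every variable $g_{vh}$. All other contributions total at most $4\eta L$.
\end{prf}

Lemmas \ref{complete} and \ref{value} and inequality (\ref{L}), with $\eta$ small, give the following theorem.

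\begin{thm}\label{alg}
Fix a rational $\beta\ge1$ and $\varepsilon>0$. There is a randomized polynomial time algorithm that, for any network, weights, service times, $p$ and feasible $B$, returns a $(\beta,\varepsilon)$-balanced solution with
\[
\Ex f_2\ge(\tau(\beta)-\varepsilon)\OPT(B).
\]
\end{thm}

This also applies to the weighted sum $\lambda f_2-(1-\lambda)f_3$ used in \cite{FZ18}. Let an optimum have values $f_2^*$ and $f_3^*$. Running the algorithm with $\beta=1$ for a fine geometric sequence of bounds between $z_{\max}$ and $\sum_vz_v$, and keeping the best result, gives expected value at least $\lambda(\tau(1)-\varepsilon)f_2^*-(1-\lambda)(1+\varepsilon)f_3^*$.

\subsection{A matching hardness bound}

We use Feige's theorem \cite{F98} in the form given by Feige et al.\ \cite{FLT04}.

\begin{lem}[\cite{F98,FLT04}]\label{cover}
Fix $\gamma>0$. Given $N$ elements, an integer $p$ and a family $\mathcal S$ of sets of $N/p$ elements each, it is $NP$-hard to distinguish the following cases.

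{\rm Yes:} some $p$ of the sets cover all elements.

{\rm No:} for every $j\le p$, any $j$ sets cover at most $(1-(1-1/p)^j+\gamma)N$ elements.
\end{lem}

\begin{thm}\label{hard}
For all $\beta\ge1$ and $\varepsilon>0$ there is $\gamma>0$ such that it is $NP$-hard to find a solution with
\[
f_2\ge(\tau(\beta)+\varepsilon)\OPT(B)\quad\text{and}\quad f_3\le(\beta+\gamma)B+z_{\max},
\]
even if all weights and service times equal one. If a randomized polynomial time algorithm meets the bound on $f_3$, and the bound on $f_2$ in expectation, then $NP=RP$.
\end{thm}

\begin{prf}
Take an instance from Lemma \ref{cover}. We may assume $p\ge1/\gamma$, since other instances can be decided by enumeration. In the No case, $j=\xi p$ sets then cover at most $(1-e^{-\xi}+2\gamma)N$ elements. Replacing each element by equally many copies, we may also assume $|\mathcal S|\le\gamma N$ and $p\le\gamma N$.

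Let $a\in[\frac13,\frac12]$. Form the complete graph whose vertices are the elements and the sets. An edge between an element and a set has length $1$ if the set contains the element, and length $a$ otherwise. All other edges have length $1-a$. Every triangle has a side of length $1-a$, and all lengths lie in $[a,1]$. Since $1-a\le2a$ and $1\le a+(1-a)$, the lengths satisfy the triangle inequality. The bound $B=\lceil(N+|\mathcal S|)/p\rceil$ is feasible, and $pB\le(1+2\gamma)N$.

In the Yes case, open the $p$ covering sets, allocate each element to its set, and put the set vertices in the remaining capacity. This shows $\OPT(B)\ge N$.

In the No case, consider a solution with $f_3\le(\beta+\gamma)B+1$ that has $\xi p$ facilities at sets and $(1-\xi)p$ at elements. The latter serve at most $(\beta(1-\xi)+O(\beta\gamma))N$ clients. An element contributes at most $a$, plus $1-a$ if it is served by a set containing it, plus $1-2a$ if it is served by an element. The set vertices contribute at most $\gamma N$ in total. Hence $f_2\le(\psi_a(\xi)+O(\beta\gamma))N$, where
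\[
\psi_a(\xi)=a+(1-a)(1-e^{-\xi})+(1-2a)\beta(1-\xi).
\]
Let $a^*=(\beta-2q)/(2\beta-2q)$, which lies in $(\frac13,\frac12)$ because $0<4q<\beta$. The function $\psi_{a^*}$ is concave, and $\psi_{a^*}'(\rho)=2q(1-a^*)-\beta(1-2a^*)=0$ by (\ref{par}). Its maximum is therefore
\[
\psi_{a^*}(\rho)=a^*+(1-a^*)(1-2q)+(1-2a^*)q=1-q .
\]
Take a rational $a\in[\frac13,\frac12]$ within $\gamma$ of $a^*$. For small $\gamma$ we get $f_2\le(\tau(\beta)+\varepsilon/2)N$ in the No case, so the two cases are separated.

Finally, $f_2\le2N$ always. In the Yes case, a randomized algorithm as in the statement therefore exceeds $(\tau(\beta)+\varepsilon/2)N$ with probability at least $\varepsilon/4$. In the No case it never does.
\end{prf}

\begin{cor}
For every $\varepsilon>0$, the classical $p$-maxian problem has a randomized approximation algorithm with ratio $1-\frac1{2e}-\varepsilon$, and the ratio $1-\frac1{2e}+\varepsilon$ is $NP$-hard.
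\end{cor}

\begin{prf}
Apply Theorem \ref{alg} with large $\beta$ and all service times zero. For hardness take $a=\frac12$ above. The load bound is then not used, and $\psi_{1/2}(\xi)=1-e^{-\xi}/2\le1-\frac1{2e}$.
\end{prf}

\section{Balanced $p$-maxian problem on a minor-free network}

An \emph{$\eta$-coreset} of a non-empty set $Y\subseteq V$ is a non-empty subset $Q\subseteq Y$ with
\[
\max_{a\in Q}d(v,a)\ge(1-\eta)\max_{a\in Y}d(v,a)\qquad\text{for all }v\in V .
\]
A family of networks has \emph{small coresets} if for each $\eta>0$ there is a constant $\nu$ such that every such $Y$, in every network of the family, has an $\eta$-coreset of at most $\nu$ vertices. Bourneuf and Pilipczuk \cite[Theorem 1.5, applied with $k=2$]{BP25} proved this for edge-weighted graphs excluding a fixed minor, which include trees and planar graphs. It also holds for bounded doubling dimension. There one takes an $\eta\,\mathrm{diam}(Y)/2$-net of $Y$ and uses $\max_{a\in Y}d(v,a)\ge\mathrm{diam}(Y)/2$.

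For such a family we solve the program of Section \ref{relax} with $\beta=1$, taking $m$ large also in terms of $\nu$. The rounding method changes in three ways. Step 1 is omitted, Step 2 sorts by non-increasing profit $c(C)$, and Step 3 opens the head of $C$ with probability $u_C$ and opens no tails. Inequality (\ref{over}) remains valid.

Fix a block $A$, and let $Y$ be the set of vertices that open as heads of its configurations. A \emph{task} is a pair $(v,C)$ with $C\in A$ and $v\in S_C$. A vertex $a\in Y$ \emph{suits} this task if $d(v,a)\ge(1-\eta)d(v,x_C)$. For a set $J$ of tasks, let $N(J)$ be the set of vertices that suit at least one of them, and let $u(J)$ be the total mass of the distinct configurations occurring in $J$. The next proof is a sample compression argument in the sense of \cite{FW95}.

\begin{lem}\label{hall}
With probability at least $1-\eta$, every set $J$ of tasks satisfies $|N(J)|\ge u(J)-\eta^2m$.
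\end{lem}

\begin{prf}
The events $a\in Y$ are independent, and their probabilities $\mu(a)$ sum to $m$. Put $Z(\emptyset)=\emptyset$, and for non-empty $Q$ put
\[
Z(Q)=\{x\in V:\ (1-\eta)d(v,x)\le\max_{a\in Q}d(v,a)\text{ for all }v\in V\}.
\]
For fixed $Q$, Chernoff's bound shows that
\begin{equation}\label{reg}
|Y\setminus Z(Q)|\ge\mu(V\setminus Z(Q))-\eta^2m
\end{equation}
fails with probability at most $e^{-\eta^4m/2}$. As $Q\subseteq Z(Q)$, this failure is independent of the event $Q\subseteq Y$. Also $\sum_{|Q|\le\nu}\Pr[Q\subseteq Y]\le(1+m)^\nu$. So (\ref{reg}) holds for all $Q\subseteq Y$ with $|Q|\le\nu$, except with probability at most $(1+m)^\nu e^{-\eta^4m/2}\le\eta$.

Assume this and fix $J$. Let $Q$ be an $\eta$-coreset of $Y\setminus N(J)$ with $|Q|\le\nu$, or $Q=\emptyset$ if that set is empty. Then $Y\setminus N(J)\subseteq Z(Q)$, so $|N(J)|\ge|Y\setminus Z(Q)|$. If $(v,C)\in J$, no vertex of $Q$ suits it, so $x_C\notin Z(Q)$. Hence $\mu(V\setminus Z(Q))\ge u(J)$, and (\ref{reg}) gives the claim.
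\end{prf}

\begin{thm}\label{ptas}
Fix $\varepsilon>0$ and a family of networks with small coresets, such as the networks excluding a fixed minor or those of bounded doubling dimension. There is a randomized polynomial time algorithm that, for any weights, service times, $p$ and feasible $B$, returns a $(1,\varepsilon)$-balanced solution with $\Ex f_2\ge(1-\varepsilon)\OPT(B)$.
\end{thm}

\begin{prf}
By Lemma \ref{complete} and (\ref{L}), it suffices to show that the layout has expected value at least $(1-O(\eta))L$. Send the fraction $g_{vh}$ of each $v$ to each $h\in H$.

Let $A$ be a block of type $\theta$. With probability at least $1-2\eta$, the type does not overflow and the conclusion of Lemma \ref{hall} holds. In that case let $J_0$ be an inclusion-maximal set of tasks with $|N(J_0)|\le(1-\eta)u(J_0)$; the empty set has this property. The lemma gives $u(J_0)\le\eta m$. Give up the configurations occurring in $J_0$. Every non-empty set $J$ of tasks of the other configurations has $|N(J)|>(1-\eta)u(J)$, since otherwise $J_0\cup J$ would contradict maximality.

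Fix a class $K$. Give each remaining task $(v,C)$ with $v\in K$ the supply $(1-\eta)u_Cs_v$, and each vertex of $Y$ the capacity $\theta_K$. A set $J$ of these tasks has supply at most $(1-\eta)\theta_Ku(J)\le\theta_K|N(J)|$. By the max-flow min-cut theorem, the fraction $(1-\eta)u_C$ of $v$ can be sent to suitable vertices for all these tasks at once. A task with $s_v=0$ has a suitable vertex and needs no capacity.

Different blocks use different vertices, and each $v$ is allocated at most once in total. So we have a partial allocation. Let $P_A=\sum_{C\in A}u_Cc(C)$ and $c_A=\max_{C\in A}c(C)$. Block $A$ yields expected value at least $(1-2\eta)(1-\eta)^2P_A-\eta mc_A$. By the ordering, $mc_A$ is at most the contribution of the preceding block, and at most $mM$ for a first block. Hence $\sum_Amc_A\le L+N_tmM\le2L$. The incomplete blocks contribute at most $4\eta L$, and the claim follows.
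\end{prf}

\section{Balanced $p$-maxian problem on a tree}

Now let $G$ be a tree. We first suppose that demands are \emph{divisible}: a vertex may be split into portions, which carry proportional parts of its weight and load and may use different facilities. We assume $p\le n-2$, as otherwise there are at most $n$ facility sets.

To break ties, attach to the $i$th vertex a pendant edge of length $2^i\zeta$, and let $d'(u,v)$ be the distance between the new leaves at $u$ and $v$. For small $\zeta>0$, the tree metric $d'$ takes different values on different pairs of distinct vertices, and it preserves all strict inequalities between values of $d$. The \emph{diameter pair} of a set $W\subseteq V$ with $|W|\ge2$ is the pair in $W$ maximizing $d'$. For distinct $a,b$ let
\[
P(a,b)=\{x\in V:\ \max\{d'(x,a),d'(x,b)\}>d'(a,b)\}.
\]
Part (i) of the next lemma is the classical property behind the result of \cite{BFK07}.

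\begin{lem}\label{diam}
{\rm(i)} If $\{a,b\}$ is the diameter pair of $W$, then $d(v,x)\le\max\{d(v,a),d(v,b)\}$ for all $v\in V$ and $x\in W$.

{\rm(ii)} If $x,y\notin P(a,b)$, then $d'(x,y)\le\max\{d'(b,x),d'(b,y)\}$.

{\rm(iii)} $\{a,b\}$ is the diameter pair of $W$ if and only if $\{a,b\}\subseteq W\subseteq V\setminus P(a,b)$.
\end{lem}

\begin{prf}
Every tree metric satisfies the four-point condition
\[
d(v,x)+d(a,b)\le\max\{d(v,a)+d(x,b),\ d(v,b)+d(x,a)\}.
\]
For (i), bound $d(x,a)$ and $d(x,b)$ by $d(a,b)$. For (ii), apply the condition to $d'$ with $v=y$, and bound $d'(y,a)$ and $d'(x,a)$ by $d'(a,b)$. Part (iii) follows from (ii) and the definition of $P(a,b)$.
\end{prf}

The following count uses a method of Clarkson \cite{C93}; see also \cite{GW01}.

\begin{lem}\label{count}
For $0\le j\le n-2$, exactly $j+1$ pairs $\{a,b\}$ have $|P(a,b)|=j$.
\end{lem}

\begin{prf}
Let $h_j$ be the number of these pairs. Count the sets $W$ with $|W|\ge2$, with weight $s^{|W|}$, according to their diameter pairs. By Lemma \ref{diam}(iii),
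\[
\sum_{j=0}^{n-2}h_js^2(1+s)^{n-2-j}=(1+s)^n-1-ns .
\]
This polynomial identity determines the $h_j$ from $n$ alone. For $n$ points on a line with distinct pairwise distances, $P(a,b)$ is the set of points outside the interval between $a$ and $b$. There $h_j=j+1$.
\end{prf}

\begin{lem}\label{exch}
For every feasible $B$, some optimal facility set contains a set $P(a,b)$ of size $p-1$.
\end{lem}

\begin{prf}
Among the optimal solutions choose one whose facility set $X$ minimizes the $d'$-diameter of $U=V\setminus X$. Let $\{a,b\}$ be the diameter pair of $U$. Then $P(a,b)\subseteq X$.

Suppose that $X\setminus P(a,b)$ contains two vertices $x$ and $y$. Call a portion served by $x$ or $y$ \emph{$a$-bad} if it is strictly closer to $a$ than to its facility, and define \emph{$b$-bad} likewise. By Lemma \ref{diam}(i), applied to $V\setminus P(a,b)$, no portion is both. The portions at $x$ and $y$ have total load at most $2B$. So by symmetry we may assume that the $b$-bad portions have load at most $B$.

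By Lemma \ref{diam}(ii), the diameter pair of $\{b,x,y\}$ contains $b$, and we may assume it is $\{b,x\}$. By (i), each $b$-bad portion at $y$ is at least as far from $x$ as from $y$. Now close $y$ and open $b$. Allocate all $b$-bad portions to $x$, and the other portions of $y$ to $b$. Neither load exceeds $B$. The remaining portions were served by $x$ and are not $b$-bad, so they lose nothing at either $x$ or $b$. Divide them over the free capacity of these two vertices.

No portion has moved closer to its facility, so the new solution is optimal. Its unused vertices lie in $V\setminus P(a,b)$ and do not include $b$. They therefore have smaller $d'$-diameter than $U$, a contradiction. Hence $|P(a,b)|\ge p-1$.

It remains to treat the case $X=P(a,b)$. Then for each $x\in X$ the diameter pair of $U\cup\{x\}$ contains $x$, so the diameters of these sets are all different. Choose $x$ with the smallest one, attained by the pair $\{x,a'\}$. By Lemma \ref{diam}(iii), $P(x,a')$ is disjoint from $U\cup\{x\}$ and contains every other vertex of $X$. So $P(x,a')=X\setminus\{x\}$.
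\end{prf}

\begin{thm}\label{tree}
For every tree and every $p\le n-2$ one can find in polynomial time $p$ sets $P_1,\ldots,P_p$, of $p-1$ vertices each, with the following property. For all weights, service times and feasible $B$, the problem with divisible demands has an optimal facility set of the form $P_i\cup\{x\}$. The same holds for indivisible demands with equal loads. In both cases the balanced $p$-maxian problem is solved exactly by at most $pn$ transportation problems.
\end{thm}

\begin{prf}
Compute $P(a,b)$ for all pairs and keep the sets of size $p-1$. Lemmas \ref{count} and \ref{exch} give the first claim. For a fixed facility set, vertices of load zero use a farthest facility, and the others are allocated by a transportation problem. If all loads equal $z>0$, replace $B$ by $z\lfloor B/z\rfloor$. The transportation problems then have integral optima, so the divisible and indivisible problems have the same value for each facility set.
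\end{prf}

Since the list does not depend on $B$, it serves the whole Pareto frontier. For indivisible unequal loads, rounding the divisible optimum by Lemma \ref{ST} gives $f_2\ge\OPT(B)$ and $f_3\le B+z_{\max}$. The next example shows that the extra vertex need not be an end of a diameter, in contrast with the case of two subtrees in \cite{FZ18}.

\begin{exam}
Join a vertex $o$ to vertices $u$, $u'$ and $x$ by edges of length $10$. Attach leaves $a,a'$ to $u$ and leaves $b,b'$ to $u'$ by edges of length $1$. Let $w_u=3$ and $w_{u'}=1$, with all other weights zero, unit service times and divisible demands. Take $p=2$ and $B=2$. For any two facilities, some optimal allocation gives one of them two units from $u$, and the other one unit from each of $u$ and $u'$. The first contributes at most $42$, which is attained at $b$. The second contributes $40$ at $x$ and at most $22$ elsewhere. So $\{b,x\}$ is optimal with value $82$, while every set avoiding $x$ has value at most $64$.
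\end{exam}

\section{Summary and conclusion}

We studied the balanced $p$-maxian problem with an arbitrary number of facilities and arbitrary allocations. On general networks its approximation threshold is $0.7680\ldots$. As more overload is permitted, the threshold rises along the curve $\tau(\beta)$ to the value $1-\frac1{2e}$ of the classical problem. On minor-free and doubling networks both objectives can be approximated arbitrarily well. On trees with equal loads or divisible demands, the problem is solved exactly by examining at most $pn$ facility sets. The variant in which every part must be connected is not covered by our algorithms.

\end{document}
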